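\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\fedct}{\textsc{FedCT}}
\newcommand{\fedcx}{\textsc{FedCX}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}

\title{Dissent is Enough: Round-Optimal Black-Box Co-Training\\ with Hard Labels under Arbitrary Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated co-training, clients share only hard labels on a public unlabeled dataset. The approach is known to struggle when clients see very different data. We show that the obstacle is the shared consensus, and that hard labels suffice. In our protocol, \fedcx, the server gives each client its own weighted pseudo-labels, and each client finally votes over its own past models. Suppose that the public dataset contains, at unknown positions, points representing each of $m$ clients, and that each local model fits its client's points and pseudo-labels as well as a common reference classifier. Fix the number of classes and let $0<\alpha\le\gamma\le1$. After $O(\gamma^{-2}\log(m\gamma/\alpha))$ rounds, every client's expected error on the points of all clients is at most $1+\gamma$ times that of the reference, plus an $\alpha$ fraction of the public dataset. This holds however the data is split. For binary labels and $\gamma\le1/20$, we prove a matching lower bound for all protocols that assume only this about the learners. Under the same assumption, protocols that send everyone the same pseudo-labels need $\Omega(m)$ rounds. For VC dimension $d$ and $n$ private and $n$ public examples per client, a computationally inefficient variant is $\epsilon$-differentially private against the server, for $\epsilon\le1$, and has risk $O(\mathrm{opt})+\widetilde O(d/(\epsilon n))$.
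\end{abstract}

\section{Introduction}

\textit{Can clients that have seen entirely different data teach each other through hard labels alone?} Federated co-training (\fedct), introduced by Abourayya et al.~\cite{fedct}, asks very little of a client. It trains a model of its choice on its private data together with pseudo-labeled public data, and reports that model's predictions. The server turns the predictions into new pseudo-labels by a majority vote. Neither parameters nor gradients are exchanged, so even decision trees can take part.

The weak spot is heterogeneity. If only one client has seen a certain kind of input, then the majority knows nothing about it, and a hard label does not tell the server whom to trust. Abourayya et al.\ observe that accuracy falls under pathological label skew. They recover it in their experiments with a qualified majority, and ask for better consensus mechanisms.

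We show that no symmetric voting rule solves this problem in general, and we give a protocol that does. When two clients disagree on a public point, federated cross-examination (\fedcx) pushes each of them towards the other's answer, with equal weight. The weight grows while the dissent lasts. A client without data near the point can give way cheaply, whereas a client with data there cannot. Since the two pushes cancel, the pseudo-labels never bias the joint objective. The server needs no confidence scores, no labeled examples, and no knowledge of the model classes.

The paper contributes:
\begin{itemize}
\item[(i)] A hard-label protocol that comes within a factor $1+\gamma$ and an additive term $\alpha$ of a reference classifier in $O(\gamma^{-2}\log(m\gamma/\alpha))$ rounds, for a fixed number of classes. The public data must cover the clients' data, and the local learners must compete with the reference. Heterogeneity, label noise and any further public points are arbitrary (Theorem~\ref{thm:upper}).
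\item[(ii)] A matching lower bound for binary labels and $\gamma\le1/20$, and an exponential separation from all protocols with shared pseudo-labels. Both are for the black-box learners of (i) (Theorems~\ref{thm:lower} and~\ref{thm:broadcast}).
\item[(iii)] Risk bounds for empirical risk minimizers and for general agnostic learners, and a differential privacy guarantee without a trusted server (Corollaries~\ref{cor:erm}--\ref{cor:dp}).
\end{itemize}

\section{Related Work}

\textbf{Learning from shared predictions:} \fedct\ builds on co-training~\cite{blum98} and PATE~\cite{pate}. Its analysis concerns whether the consensus stabilizes, and does not bound the error of the limit. TallyTrain~\cite{tally} bounds the error of a hard-label vote when the voters are independent and each is right with probability above $1/2$. COSMOS~\cite{cosmos} sends cluster-specific soft labels and shows that personalized risk contracts under expansion, margin and strong convexity conditions. Afonin and Karimireddy~\cite{afonin} ask for federated learning through fitting and predicting only. For two kernel regressors without public data, they show that alternating distillation degrades under heterogeneity, and they repair it with an infinite ensemble. Federated functional gradient boosting~\cite{shen} exchanges models and reaches a neighborhood of the optimum whose radius grows with the heterogeneity of the inputs. Our bounds have no heterogeneity term.

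\textbf{Learning under arbitrary heterogeneity:} Distributed boosting~\cite{balcan} and collaborative PAC learning~\cite{collab} also use logarithmically many rounds, but they hand labeled examples to a central learner. Mansour et al.~\cite{mansour} combine local predictors using the local densities. The closest idea to ours is due to Goldwasser et al.~\cite{goldwasser}. They retrain a single learner against its own predictions on unlabeled points to decide where it should abstain.

\textbf{Techniques:} Coupling local solvers through penalties that sum to zero is dual decomposition~\cite{komodakis}. We update the penalties by the Prod rule~\cite{prod} with a large prior weight on a default action, as in~\cite{evendar,sani}. What we add is a pointwise inequality that turns this update into a multiplicative error guarantee, and lower bounds showing that it cannot be improved. As in lower bounds for boosting~\cite{freund}, these let an adversary play the learners. Our private learner is the usual one for learning with public data~\cite{abm}.

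\section{Federated Co-Training without Consensus}

\paragraph{Preliminaries:} There are $m\ge2$ clients with private datasets $D^1,\dots,D^m$, a label set of size $C\ge2$, and a finite public list $U$ of inputs, possibly with repetitions. For a dataset $P$ with nonnegative weights, $\err_P(h)$ is the total weight of the examples that $h$ misclassifies. Weights are $1$ unless specified, and unions keep repetitions.

In round $t$ of a \emph{protocol}, the server sends client $i$ a weighted, labeled dataset $P_t^i$ with inputs from $U$. The client trains one model $h_t^i$ on $D^i\cup P_t^i$ and returns the hard labels $h_t^i(U)$. The server sees nothing else.

To express that the public data covers the clients, let $S^1,\dots,S^m$ be disjoint sublists of $U$ together with their true labels, and let $S=\bigcup_iS^i$. We say that client $i$ \emph{owns} $S^i$. Typically $S^i$ comes from the same distribution as $D^i$. These lists appear only in the analysis, and the rest of $U$ is arbitrary. For a reference classifier $h^*$, the \emph{slack} of a run of $T$ rounds is
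\[
\eta=\frac1T\sum_{t=1}^T\sum_{i=1}^m\Big(\err_{S^i\cup P_t^i}(h_t^i)-\err_{S^i\cup P_t^i}(h^*)\Big).
\]
A reply is \emph{competitive} if its term in this sum is at most zero. If $D^i=S^i$, empirical risk minimization (ERM) over any class containing $h^*$ is competitive, even if the class changes between clients and rounds. In general, $\eta$ accounts for local optimization and generalization errors.

\paragraph{A Cross-Examination Approach:} A \emph{challenge} is a triple $a=(i,j,y)$ of two distinct clients and a label. It pushes client $j$ towards $y$ and client $i$ away from $y$. Let $\Ac$ be the set of all $m(m-1)C$ challenges. Given $0<\alpha\le\gamma\le1$, put
\[
\lambda=\frac\gamma8,\qquad \pi=\frac\alpha\gamma,\qquad
T=\Big\lceil\frac{128}{\gamma^2}\ln\frac{m^2C\gamma}{\alpha}\Big\rceil,\qquad
\varphi(s)=\min\Big\{1,\frac{(s-\lambda)_+}{1-2\lambda}\Big\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
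\textbf{Algorithm 1: Federated Cross-Examination (\fedcx)}

Set $v_1(u,a)=\pi/|\Ac|$ for all $u\in U$ and $a\in\Ac$. For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{At the server.} Compute the stakes $q_t(u,a)=v_t(u,a)/\big(1+\sum_{a'}v_t(u,a')\big)$. For each $u$ and $a=(i,j,y)$, put $(u,y)$ into $P_t^j$ and all $(u,y')$ with $y'\ne y$ into $P_t^i$, each with weight $q_t(u,a)$.
\item \emph{At client $i$.} Train $h_t^i$ on $D^i\cup P_t^i$ and send $h_t^i(U)$.
\item \emph{At the server.} For each $u$ and $a=(i,j,y)$, set
\[
r_t(u,a)=\one[h_t^i(u)=y]-\one[h_t^j(u)=y],\quad v_{t+1}(u,a)=v_t(u,a)\big(1+\lambda r_t(u,a)\big).
\]
\end{enumerate}
\emph{Output of client $k$.} At an input $x$, let $p(y)$ be the fraction of rounds with $h_t^k(x)=y$. The classifier $g^k$ predicts each label $y$ with probability at least $\varphi(p(y))$.
\end{minipage}}
\end{center}

The output is well defined, because $\sum_y\varphi(p(y))\le1$. This is clear if at most one $p(y)$ exceeds $\lambda$. Otherwise the numerators sum to at most $1-2\lambda$. Note that $g^k$ is a vote over rounds and uses only the models of client $k$. The server can evaluate it on $U$.

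\paragraph{Convergence Analysis:} The following guarantee holds for every run, whatever the learners do.

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le\gamma\le1$. For all $S^1,\dots,S^m$, every reference $h^*$ and every client $k$, the output of \fedcx\ satisfies
\[
\E\,\err_S(g^k)\le(1+\gamma)\big(\err_S(h^*)+\eta\big)+\alpha|U|,
\]
where the expectation is only over the random predictions of $g^k$.
\end{theorem}

\begin{proof}[Proof sketch]
Summed over the clients, the pseudo-labels cost every single classifier the same amount. Any extra cost of the local models is therefore a charge for their disagreement. At each point, the total charge is at worst slightly negative. If client $k$ errs there in noticeably more rounds than the owner, the charge is nearly as large as the difference. By the definition of $\eta$, the owners' errors and the charges add up to $\err_S(h^*)+\eta$.
\end{proof}

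Appendix~\ref{app:upper} gives the details. As a first example, suppose that $U$ contains the private inputs, so that only their labels and owners are hidden, and that clients use ERM over a common class. Take $S^i=D^i$ and $\alpha=\gamma/|U|$. After $O(\gamma^{-2}\log(mC|U|))$ rounds, every client is within a factor $1+\gamma$, plus one error, of ERM on the pooled data.

\paragraph{Generalization:} In the \emph{sampling model}, $D^i$ and $S^i$ are independent iid samples of size $n$ from an arbitrary distribution $\Dc_i$. Let $R(h)$ be the risk under the mixture $\Dc=\frac1m\sum_i\Dc_i$. The public distribution need not equal that of $\Dc$. If $U$ consists of $2\kappa mn$ draws from a distribution $\mu$, and the input marginal of $\Dc$ is at most $\kappa\mu$, then $\mu$ is a mixture giving weight $1/(\kappa m)$ to each client. By a Chernoff bound, $U$ then contains suitable lists $S^i$ with probability at least $1-me^{-n/4}$.

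Let $\Hc$ be a class whose error sets $\{(x,y):h(x)\ne y\}$ have VC dimension $d\ge1$. For binary labels this is the VC dimension of $\Hc$.

\begin{corollary}\label{cor:erm}
In the sampling model, let the clients use ERM over $\Hc$, and fix $h^*\in\Hc$. Each of the following holds for all $k$ with probability at least $1-\beta$.
\begin{itemize}
\item[(a)] With $\alpha=\gamma mn/|U|$, so that $T=O(\gamma^{-2}\log(C|U|/n))$,
\[
\frac1T\sum_tR(h_t^k)\le R(h^*)+3\gamma+O\Big(\sqrt{\tfrac{d+\log(m/\beta)}{n}}\Big).
\]
\item[(b)] With $\gamma=1$ and $\alpha=1/|U|$, so that $T=O(\log(C|U|))$, the plurality vote of $h_1^k,\dots,h_T^k$ has risk $O\big(R(h^*)+d\log^2(C|U|/\beta)/n\big)$.
\end{itemize}
\end{corollary}

By (a), a single local model from a random round is nearly optimal for the global distribution in expectation. Neither ERM nor weights are essential if fresh data is available.

\begin{corollary}\label{cor:pac}
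Let $C=2$. Suppose that each client's learner, given any number $N\ge0$ of iid examples from any distribution, has expected risk at most that of $h^*$ plus $\sqrt{d/(N+1)}$. In each round, let client $i$ use $\mathrm{Poisson}(n)$ fresh examples from $\Dc_i$, and let the server use $\mathrm{Poisson}(mn)$ fresh public inputs from $\Dc$. For each such input, the server selects at most one challenge, with the stakes as probabilities, and sends its two examples unweighted. Then
$\E R(g^k)\le(1+\gamma)\big(R(h^*)+\sqrt{3d/n}\big)+\alpha$.
\end{corollary}

Here clients also label the public inputs reserved for later rounds, so that the server can compute their stakes. Both corollaries are proved in Appendix~\ref{app:cor}.

\paragraph{Communication Complexity:} In each round a client trains once, uploads $|U|\lceil\log_2C\rceil$ bits, and downloads at most $C|U|$ weights. The server performs $O(m^2C|U|)$ arithmetic operations.

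\section{Differential Privacy for \fedcx}

We allow the server and all other clients to collude and to deviate from the protocol. The list $U$ is fixed and public. A client is \emph{$\epsilon$-differentially private} if replacing one of its records changes the probability of any event about its outputs by a factor of at most $e^\epsilon$. Privacy losses add up over training calls, so the logarithmic number of rounds matters here.

Let $\Hc_U\subseteq\Hc$ contain one publicly chosen representative of each labeling of $U$ by $\Hc$. We replace ERM by the exponential mechanism~\cite{mcsherry}: client $i$ draws $h_t^i\in\Hc_U$ with probability proportional to $\exp\big(-\frac{\epsilon}{2T}\err_{D^i\cup P_t^i}(h)\big)$.

\begin{corollary}\label{cor:dp}
Let $0<\epsilon\le1$, $\gamma=1$ and $\alpha=1/|U|$. The entire sequence of models of each client is $\epsilon$-differentially private. In the sampling model, if all parties follow the protocol, then for fixed $h^*\in\Hc$, with probability at least $1-\beta$, every client's plurality vote has risk
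\[
O\Big(R(h^*)+\frac{d\log^2(C|U|/\beta)}{\epsilon n}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Without label noise, a client thus learns the mixture of all $m$ distributions at the rate, up to logarithms, at which this mechanism learns the client's own distribution.

\section{Lower Bounds}

Labels are binary in this section. A $T$-round protocol \emph{achieves} $(\gamma,\alpha)$ if, for all $U$, $S^i$, $h^*$ and all competitive replies, the server outputs a classifier $g$ with
\[
\E\,\err_S(g)\le(1+\gamma)\err_S(h^*)+\alpha|U|.
\]
The server may be randomized, computationally unbounded, and use arbitrarily large weights. The replies may be chosen by an adversary who sees the whole history. Theorem~\ref{thm:upper} says that \fedcx\ achieves $(\gamma,\alpha)$.

\paragraph{Number of Rounds:} The dependence on each of the three parameters is optimal.

\begin{theorem}\label{thm:lower}
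Suppose that a $T$-round protocol achieves $(\gamma,\alpha)$.
\begin{itemize}
\item[(a)] If $m\ge4$ and $0<\alpha<1/2$, then $T\ge\lfloor\log_4m\rfloor-1+\log_8\frac1{2\alpha}$. This holds even if every public point has an owner and $\err_S(h^*)=0$.
\item[(b)] If $m\ge2$ and $0<\alpha\le\gamma\le1/20$, then $T\ge10^{-7}\gamma^{-2}\ln(m\gamma/\alpha)$.
\end{itemize}
\end{theorem}

In the range of (b), the round complexity is therefore $\Theta(\gamma^{-2}\log(m\gamma/\alpha))$. Without label noise, it is $\Theta(\log(m/\alpha))$ for $m\ge4$ and $\alpha\le1/4$. The proof in Appendix~\ref{app:lower} hides the owner of each point among other clients, who follow the pseudo-labels just often enough to stay competitive.

\paragraph{Shared Pseudo-Labels:} A protocol is a \emph{broadcast protocol} if $P_t^1=\dots=P_t^m$ in every round. This covers \fedct\ with any consensus mechanism. A broadcast protocol is a \emph{voting rule} if the weights and the final label at each point are given by the same deterministic function of the votes cast at that point so far, and this function is invariant under permuting the clients. Majority, qualified majority and vote histograms are examples.

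\begin{theorem}\label{thm:broadcast}
Let $m\ge4$ be even. The following hold already when every public point has an owner, each client sees a single label, $D^i=S^i$ and $\err_S(h^*)=0$.
\begin{itemize}
\item[(a)] A $T$-round broadcast protocol that achieves $(\gamma,\alpha)$ has $\alpha\ge\frac12-\frac{3T}m$.
\item[(b)] There is a class containing $h^*$ such that, if all clients use ERM over it with suitable tie-breaking, every voting rule errs on half of $U$ after any number of rounds. So does every local model.
\end{itemize}
\end{theorem}

Reaching error $1/4$ thus takes at least $m/12$ rounds with shared pseudo-labels and $O(\log m)$ rounds with individual ones. The proof is in Appendix~\ref{app:broadcast}.

\paragraph{Comparison to Centralized Training:} Corollary~\ref{cor:erm} has the local sample size $n$ in the denominator, where pooling would give $mn$. A server that does not know the class cannot avoid this, even with homogeneous data.

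\begin{proposition}\label{prop:pool}
Let $n\ge d$ and $mT|U|\le2^{d/4}$. For every protocol there are a class of at most $2^d$ classifiers, a distribution labeled by one of them, and an ERM rule with the following property. If $U$ and the $n$ examples of each client are drawn from this distribution, then the server's output errs on an expected fraction at least $(1-o(1))\,d/(16n)$ of $U$, as $d\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:pool}.

\section{Discussion and Conclusion}

Given public data that covers the clients, and learners that compete with a common classifier, hard labels transfer knowledge across arbitrary heterogeneity in logarithmically many rounds. For black-box learners, this requires different pseudo-labels for different clients.

The results have several limits. The learners must fit contradictory data nearly as well as the reference, and we have not tested how small the slack of practical heuristics is. Our risk bounds use as many public inputs as there are private examples. The exponential mechanism is not efficient in general, and record-level privacy does not hide which regions a client's distribution covers. Finally, Theorems~\ref{thm:lower} and~\ref{thm:broadcast}(a) use adversarial competitive learners. For exact ERM over a fixed class, the optimal number of rounds remains open, both with and without broadcast.

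\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The stakes at a point depend only on the votes at that point, so we may define them at any input $x$. Put
\[
G_t(x)=\sum_aq_t(x,a)r_t(x,a),\qquad B(x)=\frac\alpha2+\frac1T\sum_tG_t(x),\qquad e^k(x,y)=\frac1T\sum_t\one[h_t^k(x)\ne y].
\]
A challenge $(i,j,y)$ at $u$ with stake $q$ costs client $j$ the amount $q(1-\one[h_t^j(u)=y])$ and client $i$ the amount $q(C-2+\one[h_t^i(u)=y])$. The total is $q(C-1+r_t)$. If both used the same classifier, it would be $q(C-1)$. Hence, for every classifier $h$,
\begin{equation}\label{eq:cancel}
\sum_i\Big(\err_{P_t^i}(h_t^i)-\err_{P_t^i}(h)\Big)=\sum_{u\in U}G_t(u).
\end{equation}

\begin{lemma}\label{lem:point}
For all $x$, $y$ and all clients $i,k$, we have $B(x)\ge0$ and
\[
\varphi(e^k(x,y))\le(1+\gamma)\big(e^i(x,y)+B(x)\big).
\]
\end{lemma}

\begin{proof}
We drop $x$ and $y$ from the notation. The choice of $T$ and $|\Ac|\ge4$ give $1\le\ln(|\Ac|/\pi)\le\lambda^2T/2$. In particular $\pi/(\lambda T)\le\pi\lambda/2\le\alpha/2$.

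Let $W_t=1+\sum_av_t(a)$. Then $W_1=1+\pi$ and $W_{t+1}=W_t(1+\lambda G_t)$, so
\[
0\le\ln W_{T+1}\le\pi+\lambda\sum_tG_t\le\lambda TB.
\]
This proves $B\ge0$. For $i\ne k$ and $a=(i,k,y)$, checking the four cases gives
\[
\ln(1+\lambda r_t(a))\ge\one[h_t^k(x)\ne y]\ln(1+\lambda)+\one[h_t^i(x)\ne y]\ln(1-\lambda).
\]
We sum over $t$ and use $W_{T+1}\ge v_{T+1}(a)$ and $\ln(1+s)\ge s/(1+s)$:
\[
\lambda TB\ge-\frac{\lambda^2T}2+\frac{\lambda T}{1+\lambda}\,e^k-\frac{\lambda T}{1-\lambda}\,e^i .
\]
It follows that $e^k-\lambda\le\frac{1+\lambda}{1-\lambda}(e^i+B)$, which is also true for $i=k$. Finally, $\frac{1+\lambda}{(1-\lambda)(1-2\lambda)}\le1+8\lambda=1+\gamma$ for $\lambda\le1/8$.
\end{proof}

Let $E_S=\frac1T\sum_t\sum_i\err_{S^i}(h_t^i)$. Apply the lemma to each example of $S$, with $i$ its owner, and use $B\ge0$ on the rest of $U$. With~\eqref{eq:cancel} for $h=h^*$, this gives
\begin{equation}\label{eq:main}
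\sum_{(x,y)\in S}\varphi(e^k(x,y))\le(1+\gamma)\Big(E_S+\sum_{u\in U}B(u)\Big)
=(1+\gamma)\Big(\err_S(h^*)+\eta+\frac{\alpha|U|}2\Big).
\end{equation}
The classifier $g^k$ errs on $(x,y)$ with probability at most $1-\varphi(1-e^k(x,y))=\varphi(e^k(x,y))$. The theorem follows since $1+\gamma\le2$. \qed

\section{Proofs of Corollaries~\ref{cor:erm}--\ref{cor:dp}}\label{app:cor}

\paragraph{Corollary~\ref{cor:erm}(a):} By uniform convergence~\cite{bbl}, with probability $1-\beta$ the error rates of every $h\in\Hc$ on every $D^i$ and $S^i$ are within $\delta=O(\sqrt{(d+\log(m/\beta))/n})$ of its risk under $\Dc_i$. ERM then gives $\eta\le4\delta mn$. Insert this and $e^k\le\varphi(e^k)+\lambda$ into~\eqref{eq:main}, divide by $mn$, and pass from $S$ to $\Dc$. The average risk is at most $R(h^*)+2\gamma+\lambda+10\delta$. \qed

\paragraph{Corollaries~\ref{cor:erm}(b) and~\ref{cor:dp}:} The relative deviation bounds of Vapnik and Chervonenkis~\cite[Thm.~5.1]{bbl} imply the following. Consider a family of sets with at most $\Pi$ traces on any $2n$ points, and an iid sample of size $n$. With probability $1-\beta'$, every set in the family, with probability $p$ and with $\hat n$ sample points, satisfies
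\begin{equation}\label{eq:rel}
np\le2\hat n+\Delta\quad\text{and}\quad\hat n\le2np+\Delta,\qquad\text{where }\Delta=4\ln(8\Pi/\beta').
\end{equation}
Apply this to all $D^i$ and $S^i$ with $\beta'=\beta/(4m)$, for the sets on which at least half of some $T$ members of $\Hc$ err. This family includes the error sets of $\Hc$. By Sauer's lemma, $\Pi\le(2en)^{dT}$. Since $|U|\ge mn$, we get $\Delta=O(d\log^2(C|U|/\beta))$.

Suppose that some $\tilde h\in\Hc$ agrees with $h^*$ on $U$ and that, for all $t$ and $i$,
\begin{equation}\label{eq:approx}
\err_{D^i\cup P_t^i}(h_t^i)\le\err_{D^i\cup P_t^i}(\tilde h)+\zeta .
\end{equation}
Let $D=\bigcup_iD^i$, and define $E_D$ like $E_S$ with $D^i$ in place of $S^i$. By~\eqref{eq:cancel} and~\eqref{eq:approx},
\[
E_D+\sum_uB(u)\le\err_D(\tilde h)+m\zeta+\tfrac12 .
\]
By~\eqref{eq:rel}, we have $E_S\le4E_D+3m\Delta$ and
\[
\err_D(\tilde h)\le4\err_S(h^*)+3m\Delta\le8mnR(h^*)+7m\Delta .
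\]
As $B\ge0$, the inequality in~\eqref{eq:main} now gives $\sum_S\varphi(e^k)=O(mnR(h^*)+m\Delta+m\zeta)$. The plurality vote errs only where $e^k\ge1/2$, and there $\varphi(e^k)\ge1/2$. The set $\{e^k\ge1/2\}$ belongs to our family. By~\eqref{eq:rel}, the vote therefore has risk $O(R(h^*)+(\Delta+\zeta)/n)$.

For ERM, take $\tilde h=h^*$ and $\zeta=0$. For the exponential mechanism, let $\tilde h$ be the representative of $h^*$ in $\Hc_U$. A draw violates~\eqref{eq:approx} with probability at most $|\Hc_U|e^{-\epsilon\zeta/(2T)}$. So $\zeta=\frac{2T}\epsilon\ln(2mT|\Hc_U|/\beta)$ works with probability $1-\beta/2$. The Natarajan dimension of $\Hc$ is at most $d$, and Natarajan's lemma~\cite[Lemma~29.4]{ssbd} gives $|\Hc_U|\le|U|^dC^{2d}$. This proves the risk bound.

For any message $P_t^i$, replacing a record changes each score by at most $1$. Each draw is therefore $(\epsilon/T)$-differentially private, and adaptive composition over the $T$ rounds gives the privacy claim. \qed

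\paragraph{Corollary~\ref{cor:pac}:} Condition on the models before round $t$. These determine the stakes as functions of the input, and they are independent of the fresh data. The training set of client $i$ is then a Poisson process. Let $\nu_i$ be its intensity measure, $\Lambda_i$ its total mass, and $\err_{\nu_i}(h)$ the mass that $h$ misclassifies. Each public input creates at most two examples, so $\sum_i\Lambda_i\le3mn$.

Given its size $N$, the training set in random order is iid from $\nu_i/\Lambda_i$. Since $\E\frac1{N+1}\le1/\Lambda_i$, Jensen's inequality and Cauchy--Schwarz give
\[
\sum_i\E\big[\err_{\nu_i}(h_t^i)-\err_{\nu_i}(h^*)\big]\le\sum_i\sqrt{d\Lambda_i}\le mn\sqrt{3d/n}.
\]
Let $R_i$ denote risk under $\Dc_i$. By the calculation behind~\eqref{eq:cancel}, the left side equals
\[
mn\,\E\Big[\frac1m\sum_iR_i(h_t^i)-R(h^*)+\E_{x\sim\Dc}\,G_t(x)\Big].
\]
Average over $t$. Integrating Lemma~\ref{lem:point} over a uniform client $i$ and $(x,y)\sim\Dc_i$ then gives the claim. \qed

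\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Adversary}\label{app:adv}

Labels are $\pm1$. For a dataset $P$, let $w_P(x)$ be the weight of $(x,+1)$ minus that of $(x,-1)$. The \emph{gain} of $h$ on $P$ is
\[
\sum_xw_P(x)\big(h(x)-h^*(x)\big)=2\big(\err_P(h^*)-\err_P(h)\big).
\]
A reply is competitive if its gains on $S^i$ and on $P_t^i$ are both nonnegative. For a given client and round, write $w=w_{P_t^i}$. The client \emph{obeys} at $x$ if it answers $\sgn w(x)$, where $\sgn0=+1$.

We use $N$ distinct points, put $K=\lceil\sqrt N\rceil$, and let $N\to\infty$ with all other parameters fixed. The points carry independent hidden variables, including a uniform sign $z_x=h^*(x)$. We condition on the server's random choices. The replies follow a script with these common rules.
\begin{itemize}
\item All points start \emph{open}. When a point is \emph{closed}, its hidden variables are disclosed to the server, and in later rounds all clients answer $z_x$ there.
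\item In each round, a client's \emph{heavy} points are the $K$ open points with the largest $|w(x)|$, with ties broken by index, or all open points if there are fewer. They are closed after the round. At most $mTK=o(N)$ points are closed in this way.
\end{itemize}
In each script, what the server sees at a point depends only on its earlier view and on the hidden variables of that point. The points therefore remain independent given the view. Nothing disclosed at a point that stays open depends on $z_x$, so $z_x$ remains uniform there.

If a scripted reply is not competitive, the adversary answers $h^*$ instead, and does so from then on. We will show that this has probability $o(1)$. It then changes the expected error by $o(N)$, so it suffices to analyze the script.

The next lemma handles arbitrary weights. For a reply $h$ and an open point $x$, let $\chi_x=\sgn w(x)\,(h(x)-z_x)\in[-2,2]$. In every script, $\chi_x\ge0$ at the client's heavy points. If fewer than $K$ open points have nonzero weight, the gain on $P_t^i$ is therefore nonnegative. Otherwise, let $\omega>0$ be the $K$-th largest value of $|w|$ on the open points, and put $b_x=\min\{1,|w(x)|/\omega\}$.

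\begin{lemma}\label{lem:gain}
Let $\theta>0$. Suppose that, given the view, $\sum b_x\E\chi_x\ge\theta\sum b_x$, where the sums are over the open points. Then the gain on $P_t^i$ is negative with probability at most $e^{-\theta^2K/8}$.
\end{lemma}

\begin{proof}
The gain is $\sum|w(x)|\chi_x\ge\omega\sum b_x\chi_x$, because only heavy weights are reduced. The $\chi_x$ are independent. By Hoeffding's inequality, the last sum is negative with probability at most $\exp\big(-\theta^2(\sum b_x)^2/(8\sum b_x^2)\big)$. Now use $b_x\le1$ and $\sum b_x\ge K$.
\end{proof}

\subsection{Part (a)}

Let $s=\lfloor\log_4m\rfloor-1$, and fix disjoint sets $I_0^+,I_0^-$ of $2\cdot4^s$ clients each. The list $U$ contains each point once. At each point, draw the following independently of $z_x$.
\begin{itemize}
\item For $t=1,\dots,s$ and each sign $\sigma$, let $I_t^\sigma$ be a uniformly random quarter of $I_{t-1}^\sigma$. For $t>s$, put $I_t^\sigma=I_s^\sigma$, a set of size $2$.
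\item Let $\ell\ge1$ be an independent integer with $\Pr(\ell>j)=8^{-j}$.
\end{itemize}
The point has label $z_x$, and its owner is a uniform member of $I_s^{z_x}$.

At an open point in round $t$, the members of $I_t^\sigma$ answer $\sigma$ and all other clients obey. There is one exception: if $t=s+\ell$, or if the point is heavy for the client, then the client answers $z_x$ if it is the owner and obeys otherwise. After the round we disclose $I_t^\pm$, and we close the point if $t=s+\ell$.

Owners always answer correctly, so the gain on $S^i$ is zero. Given the view, a client obeys at an open point with probability at least $21/32$:
\begin{itemize}
\item At a heavy point, it is the owner with probability at most $1/4$.
\item At another point with $t\le s$, it lies outside $I_t^+\cup I_t^-$ with probability at least $3/4$.
\item At another point with $t>s$, we have $t=s+\ell$ with probability $7/8$, and independently the client is not the owner with probability at least $3/4$.
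\end{itemize}
Since $z_x$ is uniform, $\E\chi_x\ge2\cdot\frac{21}{32}-1=\frac5{16}$. By Lemma~\ref{lem:gain}, all $mT$ replies are competitive with probability $1-o(1)$.

After $T$ rounds, the expected number of open points is at least $8^{-(T-s)_+}N-o(N)$. The server errs on each of them with probability $1/2$. Hence $\alpha\ge\frac12\,8^{-(T-s)_+}$, which for $\alpha<1/2$ is the claim. \qed

\subsection{Part (b)}

Put $M=\lfloor1/(5\gamma)\rfloor\ge4$, $\rho=\alpha/\gamma$ and $L=\ln(m/\rho)$. Since $M\ge1/(10\gamma)$, it suffices to rule out $T\le10^{-5}M^2L$.

\paragraph{The instance:} The list $U$ contains each point $2M$ times. Each point has a role vector $\xi\in\{0,\pm1\}^m$, independent of $z_x$. With probability $1-\rho$ it is zero, and nobody owns the point. Otherwise the point is \emph{live}, and $\xi$ has one entry $+1$ and one entry $-1$ at uniformly random distinct positions. A client with $\xi^i\ne0$ owns $M+z_x\xi^i$ copies of the point, all labeled $\xi^i$. At a live point, the label $z_x$ thus makes $M-1$ errors, and the label $-z_x$ makes $M+1$.

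\paragraph{The script:} For each point, client and round, draw a \emph{coin} in $\{\pm1\}$ with mean $4\xi^i/M$ and a \emph{switch} that is on with probability $1/M$. These are independent given $\xi$, and independent of $z_x$. At an open point, a client obeys if its switch is on or the point is heavy for it. Otherwise it answers with its coin. After each round we disclose that round's coins and switches. We close the point if it is \emph{exposed}, meaning that $|\E[\xi^i\mid\text{its coins so far}]|>1/8$ for some $i$.

\paragraph{Few points are exposed:} Consider all $T$ rounds of coins of one point, whether or not they are used. Let $J$ be the Kullback--Leibler divergence of the posterior of $\xi$ from its prior, taken at the first exposure, or at time $T$ if there is none. Then $\E J$ is the mutual information between $\xi$ and the stopped sequence of coins. This is at most the mutual information with all coins. That in turn is at most the expected divergence of their law given $\xi$ from the law of fair coins. A coin with mean $\mu$ has divergence at most $\mu^2$ from a fair one, so
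\[
\E J\le2\rho T(4/M)^2 .
\]
At exposure, the posterior has total variation distance at least $1/16$ from the prior, because the prior mean of $\xi^i$ is zero. Pinsker's inequality gives $J\ge1/128$. Also, one of the events $\xi^i=\pm1$, of prior probability $\rho/m$, has posterior probability at least $1/8$. Hence $J\ge L/8-\ln2$. Together these give $L/8\le(1+128\ln2)J\le90J$. By Markov's inequality,
\[
\Pr(\text{exposed})\le\frac{720\cdot32\,\rho T}{M^2L}<\frac\rho4 .
\]
So a point is live and never exposed with probability at least $3\rho/4$. By symmetry, it has $\xi^i\ne0$ and is never exposed with probability at least $3\rho/(2m)$. These events are independent across points.

\paragraph{The replies are competitive:} At a heavy point, $\chi_x\ge0$ and $\E\chi_x=1$. At any other open point, $\E\chi_x\ge\frac1M-\frac4M\cdot\frac18=\frac1{2M}$. By Lemma~\ref{lem:gain}, all gains on the sets $P_t^i$ are nonnegative with probability $1-o(1)$.

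For the gain on $S^i$, condition on the view and on all role vectors. With probability $1-o(1)$, in every round at least $\rho N/m$ points with $\xi^i\ne0$ are open and not heavy for client $i$. Each contributes $(M\xi^i+z_x)(h(x)-z_x)$. These terms are independent and bounded by $2(M+1)$ in absolute value. Since $z_x$ is uniform and independent of $h(x)$, each has mean
\[
M\xi^i\,\E h(x)-1\ge4\Big(1-\frac1M\Big)-1-1\ge1 .
\]
Heavy points contribute at least $-2(M+1)K=-o(N)$, and closed points contribute zero. By Hoeffding's inequality, all these gains are nonnegative with probability $1-o(1)$.

\paragraph{The error:} The server makes at least $M-1$ errors at every live point, and $M$ in expectation at every open live point. Hence
\[
\E\,\err_S(g)\ge\rho N\big(M-1+\tfrac34\big)-o(N).
\]
Averaged over the instances, the assumed guarantee bounds the same quantity by
\[
(1+\gamma)\rho N(M-1)+2\alpha MN\le\rho N(M-1+3\gamma M)\le\rho N\big(M-1+\tfrac35\big).
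\]
This is a contradiction for large $N$. \qed

\section{Proof of Theorem~\ref{thm:broadcast}}\label{app:broadcast}

Let $U$ consist of $N$ distinct points in $m/2$ blocks of equal size. Each block has one client of each sign. A point $x$ has label $z_x=h^*(x)$ and is owned by the client of its block with sign $z_x$.

\paragraph{Part (a):} We use the rules of Appendix~\ref{app:adv}. The weights, the heavy points and the numbers $b_x$ are now the same for all clients. Call a block \emph{pressed} if it carries more than a quarter of $\sum b_x$. If fewer than $K$ open points have nonzero weight, no block is pressed.

A client obeys at open points outside its block. At an open point inside its block, it answers $z_x$ if the point is heavy or the block is pressed, and otherwise its own sign. Pressed blocks are closed after the round.

No client errs on $S^i$. A client of a pressed block has $\chi_x\ge0$ everywhere. For any other client, $\E\chi_x=1$ outside its block and $\E\chi_x\ge-1$ inside, so Lemma~\ref{lem:gain} applies with $\theta=1/2$. At most three blocks are pressed per round. At least $(1-6T/m)N-o(N)$ points therefore remain open, and the server errs on each with probability $1/2$. \qed

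\paragraph{Part (b):} Let $h^*$ be positive on exactly half of each block. The class consists of $h^*$ and all classifiers that are constant on each block. We show by induction that all replies are constant on each block, and that all points have the same vote history up to a permutation of the clients.

If this holds before a round, the voting rule gives all points the same signed weight $w$. Consider the reply that equals the client's sign on its block and $\sgn w$ elsewhere. Like $h^*$, it has no error on $D^i$. On the pseudo-labels it costs at most $2|w|N/m$ more than the constant $\sgn w$, whereas $h^*$ costs $|w|N/2$ more. As $m\ge4$, some minimizer is constant on each block. We can choose one that equals $\sgn w$ outside the client's block, and whose value inside depends only on $w$ and the client's sign. This completes the induction.

The final output is therefore constant. Every classifier that is constant on each block errs on half of $U$. \qed

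\section{Proof of Proposition~\ref{prop:pool}}\label{app:pool}

Spread mass $d/(8n)$ uniformly over a finite set $X$, and put the remaining mass on one further point $x_0$. Take $X$ so large that repetitions among the sampled points of $X$ have negligible probability. Draw $2^d$ classifiers that equal $+1$ at $x_0$ and are independent uniform signs on $X$. The last one is $h^*$, and it labels the data. ERM breaks ties by index. Condition on $U$, and let $U'$ be its part in $X$.

By a Chernoff bound, a client has more than $d/2$ examples in $X$ with probability at most $(e^3/256)^{d/8}\le2^{-0.45d}$. Let $V_i$ consist of the classifiers other than the last one that are consistent with $D^i$. Since $m\le2^{d/4}$, with probability $1-o(1)$ every $V_i$ has at least $2^{d/2-1}$ members. Their restrictions to $U'$ are iid uniform in $\{\pm1\}^{U'}$.

Halfspaces in $\mathbb R^{U'}$ have VC dimension at most $|U|+1$. Apply~\eqref{eq:rel} to them with $\beta'=2^{-d}$. With probability $1-o(1)$, every halfspace that misses some $V_i$ has uniform measure at most $p_0=O(d|U|2^{-d/2})$.

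Now consider the run in which the last classifier is removed from the class. This run and the events above are independent of $h^*|_{U'}$. The true run is identical to it unless, for some $t$ and $i$, $h^*$ has strictly smaller error on $P_t^i$ than every member of $V_i$. In that case $h^*|_{U'}$ lies in a halfspace that misses $V_i$ and is determined by the modified run and $V_i$. The two runs therefore differ with probability at most $mTp_0+o(1)=o(1)$.

So the server errs on at least $(1/2-o(1))|U'|$ points in expectation, uniformly in $U$. Since $\E|U'|=d|U|/(8n)$, averaging over $U$ and fixing a suitable class completes the proof. \qed

\end{document}
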